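# Interpolation-based Q-learning with Few Look-ups

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate interpolation-based Q-learning can be on $[0,1]^d$ when $n$ basis points are fixed in advance and each evaluation of the interpolator reads at most $k$ stored values. For functions bounded together with their first two derivatives, and $1\le k\le d+1$, the optimal worst-case error of a deterministic interpolator is shown to be of order $n^{-p/d}$, where

$$p=2-\binom{d-1}{k-1}\Big/\binom{2d-1}{k-1}.$$

The lower bound covers nonlinear and expansive rules with adaptive look-ups. The upper bound is attained by an explicit linear interpolative non-expansion. The two differ by a factor $O(k)$, uniformly in the dimension. For non-expansive interpolators and optimal action values in the same smoothness class, the best worst-case error of the limit of Q-learning is $n^{-p/d}/(1-\gamma)$, within the same factor, whenever this quantity is at most one.

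## 1. Introduction

Value-based methods for continuous state spaces often keep a finite table and interpolate between its entries. Szepesvári and Smart (2004) proved that Q-learning converges when it is combined with an interpolator $F$ that is a sup-norm non-expansion. With basis points $x_1,\dots,x_n$, spatial smoothers $s_i$ and learning rates $\alpha_{ti}$, the update is

$$\Delta\theta_t(i,A_t)=\alpha_{ti}\,s_i(X_t)\Big(R_t+\gamma\max_bF_{\theta_t}(X_{t+1},b)-\theta_t(i,A_t)\Big).\tag{1}$$

Their bound on the error caused by interpolation is $O(h/(1-\gamma))$, where the mesh size $h$ is at best of order $n^{-1/d}$.

How far this can be improved for smooth value functions depends on the number $k$ of table entries that one evaluation of $F$ may read. Two cases are classical. The nearest neighbor rule has $k=1$ and error $h$. Barycentric interpolation has $k=d+1$ and error $h^2$. With $k\le d$ look-ups no rule is exact on all affine functions, so one might expect little gain before $k$ reaches $d+1$.

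We determine all the intermediate cases and find that most of the gain comes from the first few look-ups. The optimal error is $n^{-p/d}$, with $p$ as in the abstract:

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $d=2$ | 1 | 5/3 | 2 | | |
| $d=3$ | 1 | 8/5 | 19/10 | 2 | |
| $d=4$ | 1 | 11/7 | 13/7 | 69/35 | 2 |
| $d\to\infty$ | 1 | 3/2 | 7/4 | 15/8 | 31/16 |

The optimal rule works on several scales. It starts from a nearby basis point, and each further point lies farther away, receives a smaller weight, and cancels most of the remaining first-order error. The main work in the lower bound is to show that no other arrangement of points does better.

Section 3 gives the construction and a geometric condition that every accurate rule must satisfy. Section 4 proves the matching bounds, first for interpolation and then for the limit of (1). Section 5 treats second-order accuracy, regular grids and continuity.

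## 2. Definitions

Let $\mathcal X=[0,1]^d$. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and measure all distances in it. The $i$-th coordinate of $x$ is $x(i)$. The sup-norm of a function or a parameter vector is $\|\cdot\|$.

The class $\mathcal W$ consists of the continuously differentiable $f:\mathcal X\to[-1,1]$ whose derivative along every line segment, traversed at unit speed, is bounded by one and is 1-Lipschitz.

A *rule* consists of basis points $x_1,\dots,x_n\in\mathcal X$ and a map $J$ that assigns a bounded Borel function $J_\theta$ on $\mathcal X$ to each $\theta\in\mathbb R^n$. It is

- *interpolative* if $J_\theta(x_i)=\theta_i$;
- a *non-expansion* if $\|J_\theta-J_{\theta'}\|\le\|\theta-\theta'\|$;
- an *averager* if $J_\theta(x)=\sum_iw_i(x)\theta_i$, with nonnegative weights that sum to one.

Every averager is a non-expansion.

A rule is *$k$-read* if $J_\theta(x)$ is computed deterministically from $x$ and at most $k$ components of $\theta$. Each index may depend on $x$ and on the values already read. If $K(x)$ is the set of indices read when $\theta=0$, then

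$$J_\theta(x)=J_0(x)\quad\text{whenever }\theta\text{ vanishes on }K(x).\tag{2}$$

With $\mathcal Pf=(f(x_i))_i$, the error of a rule is

$$\operatorname{err}(J)=\sup_{f\in\mathcal W}\|J_{\mathcal Pf}-f\|.$$

The smoothers in (1) replace point values by averages. For probability measures $\nu=(\nu_1,\dots,\nu_n)$ on $\mathcal X$ we therefore put $\nu f=(\int f\,d\nu_i)_i$ and

$$\operatorname{err}_2(J,\nu)=\sup\{\|J_{\nu f}-f\|: f\in\mathcal W\text{ is a polynomial of degree at most two}\}.$$

Finally, for $1\le l\le d+1$ let

$$\tau_l=\prod_{j=1}^{l-1}\frac{d-j}{2d-j}.$$

Thus $\tau_1=1$, $\tau_{d+1}=0$ and $p=2-\tau_k$. For $2\le l\le d$ put $q_l=d/(d-l+1)$, and note that

$$1+q_l=\tau_{l-1}/\tau_l\ge2.\tag{3}$$

## 3. Sparse Interpolative Non-expansions

Our basis points form a union of anisotropic grids. Fix $1\le m\le d$ and $\sigma_1=h\in(0,1]$. For $2\le l\le m$ fix spacings

$$0<\sigma_l\le D_l\le\frac1{2l}.$$

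For each $l\le m$ and each set $I$ of $l-1$ coordinates, take the points of $\mathcal X$ whose coordinates in $I$ are multiples of $D_l$ and whose other coordinates are multiples of $\sigma_l$. Let $S$ be the union of these grids and of their images under all combinations of the reflections $x(i)\mapsto1-x(i)$. Put

$$\rho_1=h,\qquad \rho_l=\rho_{l-1}\sigma_l/D_l.$$

**Proposition 3.1.** *There is an $m$-read interpolative averager on $S$ with*

$$\operatorname{err}(J)\le\rho_m+\frac{h^2}2+\frac12\sum_{l=2}^ml^2\rho_{l-1}D_l.\tag{4}$$

*Proof.* At a basis point, return the stored value. For any other $x$ we may assume by reflection that $x\in[0,1/2]^d$.

*Choice of points.* At the start of step $l=1,2,\dots$ we have distinct pivot coordinates $i_1,\dots,i_{l-1}$ and vectors $e_1,\dots,e_{l-1}\in[0,1]^d$ such that

$$e_j(i_j)=1,\qquad e_j(i_{j'})=0\quad(j'<j).$$

Put

$$z_l=x+\sum_{j<l}c_{lj}e_j,$$

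where $c_{lj}\in[0,D_l)$ for $j<l-1$ and $c_{l,l-1}\in[D_l,2D_l)$. The coefficients are chosen in increasing order of $j$ so that $z_l(i_j)$ is a multiple of $D_l$. This is possible because later vectors vanish at $i_j$. In particular, $z_1=x$. For $l\ge2$ the coordinates of $z_l-x$ lie in $[0,lD_l]$, so $z_l\in\mathcal X$.

Round the non-pivot coordinates of $z_l$ down to multiples of $\sigma_l$. This gives a point $y_l\in S$, and

$$b_l:=|z_l-y_l|<\sigma_l,\qquad |y_1-x|\le h,\qquad |y_l-x|\le lD_l\quad(l\ge2).$$

Stop if $l=m$ or $b_l=0$. Otherwise set $e_l=(z_l-y_l)/b_l$ and let $i_l$ be the first coordinate at which $e_l$ equals one. This vector lies in $[0,1]^d$ and vanishes at the earlier pivots, as required.

*Choice of weights.* Let $m'$ be the last step. Starting from any $w_{m'}>0$, solve backwards the equations

$$w_jb_j=\sum_{l=j+1}^{m'}c_{lj}w_l,\qquad j=m'-1,\dots,1.\tag{5}$$

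All the weights are positive. Normalize them to sum to one, and let $J_\theta(x)$ be the corresponding average of the values stored at $y_1,\dots,y_{m'}$. All choices are Borel functions of $x$.

*Error.* By (5), the coefficient of each $e_j$ cancels in the first moment, leaving

$$\sum_lw_l(y_l-x)=-w_{m'}(z_{m'}-y_{m'}).\tag{6}$$

Equation (5) also gives $w_lD_l\le w_{l-1}b_{l-1}$. Since $w_1b_1\le h$, induction yields

$$w_lb_l\le\rho_l,\qquad w_lD_l\le\rho_{l-1}\quad(l\ge2).$$

Hence (6) has norm at most $\rho_m$ if $m'=m$, and it vanishes otherwise. Moreover,

$$\sum_lw_l|y_l-x|^2\le h^2+\sum_{l=2}^ml^2\rho_{l-1}D_l.$$

Taylor's formula at $x$ now proves (4). □

In this construction a distant point is used only after the nearer ones span a flat that passes very close to $x$. We show next that this is necessary.

**Definition 3.2.** *A set $S\subset\mathcal X$ is a $(k,\Delta)$-cover if every $x\in\mathcal X$ has points $y_1,\dots,y_k\in S$, with repetitions allowed, such that $r_j=|y_j-x|$ is nondecreasing in $j$ and*

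$$r_{l+1}\operatorname{dist}(x,L_l)\le\Delta,\qquad l=1,\dots,k.\tag{7}$$

*Here $L_l$ is the affine hull of $y_1,\dots,y_l$, and $r_{k+1}=1$.*

**Proposition 3.3.** *Let $J$ be a $k$-read rule.*

*(i) Its basis points form a $(k,32k\operatorname{err}(J))$-cover.*

*(ii) If $J$ is a non-expansion, then for every $\nu$ the barycenters of $\nu_1,\dots,\nu_n$ form a $(k,8k\operatorname{err}_2(J,\nu))$-cover.*

*Proof.* Fix $x$. Take the basis points, respectively the barycenters, indexed by $K(x)$. Pad the list to length $k$ if necessary and sort it by distance from $x$.

Fix $l$ and write $u=\operatorname{dist}(x,L_l)$ and $r=r_{l+1}$. Then $u\le r_1\le r\le1$, and we may assume $u>0$. By the Hahn–Banach theorem there is a 1-Lipschitz affine function $\ell$ that vanishes on $L_l$ and has $\ell(x)=u$. For each $j>l$ choose a coordinate $i_j$ with $|y_j(i_j)-x(i_j)|=r_j$, and put

$$G(y)=\sum_{j=l+1}^k\big(y(i_j)-x(i_j)\big)^2.$$

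Thus $G(x)=0$ and $G(y_j)\ge r_j^2$ for $j>l$. Below, primes denote derivatives along a unit-speed segment.

(i) Define

$$\tilde G=G+(\ell-u)^2,\qquad \psi=(1-\tilde G/r^2)_+^2,\qquad g=r\ell\psi.$$

The function $g$ is continuously differentiable, vanishes at every $y_j$, and has $g(x)=ru$.

Note that $\tilde G$ is a sum of at most $k$ squares of 1-Lipschitz affine functions. Where $\tilde G<r^2$ we therefore have $|\ell|\le2r$, $|\tilde G'|\le2\sqrt k\,r$ and $|\tilde G''|\le2k$. It follows that $|\psi'|\le4\sqrt k/r$ and $|\psi''|\le12k/r^2$, and so

$$|g|\le2,\qquad|g'|\le9\sqrt k,\qquad|g''|\le32k.$$

Elsewhere $g$ and $g'$ vanish. Hence $\pm g/(32k)\in\mathcal W$. By (2), the rule returns the same value at $x$ for these two functions. Thus $\operatorname{err}(J)\ge ru/(32k)$.

(ii) Now let $g=r\ell/2-G$. Clearly $g(y_j)\le0$ for $j\le l$. The same holds for $j>l$, because $\ell(y_j)\le u+r_j\le2r_j$ and $r\le r_j$. On $\mathcal X$ we have $|g|\le k$ and $|g'|,|g''|\le2k$. Hence

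$$f=\frac12+\frac g{2k}$$

is a nonnegative concave polynomial of degree at most two in $\mathcal W$.

Jensen's inequality gives $0\le\int f\,d\nu_i\le1/2$ for $i\in K(x)$. Setting these components of $\nu f$ to zero changes the output by at most $1/2$. So, by (2),

$$J_{\nu f}(x)\le J_0(x)+\tfrac12\le\operatorname{err}_2(J,\nu)+\tfrac12.$$

Since $f(x)=1/2+ru/(4k)$, we obtain $ru\le8k\operatorname{err}_2(J,\nu)$. □

## 4. Main Results

We bound the size of a cover by estimating the volume that one tuple of points can serve.

**Lemma 4.1.** *Consider a $d$-dimensional normed space with unit ball $B$. Let $y_1,\dots,y_l$ be points, where $l\le d$, and let $L_j$ be the affine hull of the first $j$ of them. For positive $\lambda_1,\dots,\lambda_l$,*

$$\operatorname{vol}\{x:\operatorname{dist}(x,L_j)\le\lambda_j\text{ for all }j\le l\}\le d^{\,l-1}\lambda_1\cdots\lambda_{l-1}\lambda_l^{d-l+1}\operatorname{vol}(B).$$

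*Proof.* Enlarging the flats successively, we may assume that the points are affinely independent. We may also assume $y_1=0$. The case $l=1$ is clear.

For $l\ge2$, pass to the quotient by the line $L_2$, and let $B'$ be its unit ball. Normalize volume as the product of quotient volume and length along $L_2$. The set in question has fibers of length at most $2\lambda_1$. By induction, its projection has volume at most

$$d^{\,l-2}\lambda_2\cdots\lambda_{l-1}\lambda_l^{d-l+1}\operatorname{vol}(B').$$

The fiber of $B$ above a point of quotient norm $t\le1$ has length at least $2(1-t)$. Integrating over $B'$ gives $\operatorname{vol}(B)\ge2\operatorname{vol}(B')/d$, which completes the induction. □

**Lemma 4.2.** *Let $1\le k\le d+1$. If a $(k,\Delta)$-cover has at most $n$ points, then $\Delta\ge n^{-p/d}/2304$.*

*Proof.* Let $S$ be the cover and put $h=n^{-1/d}$. For each $x$ fix a tuple satisfying (7).

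*Step 1: discarding crowded regions.* Call $x\in\mathcal X$ *good* if

$$\#\{y\in S:|y-x|<t\}\le(12t/h)^d\quad\text{for all }t>0.\tag{8}$$

The remaining points form a relatively open set. Any compact subset of it is covered by finitely many open cubes that violate (8). By Vitali's covering lemma, there is a disjoint subfamily whose threefold dilations still cover it. If their radii are $t_i$, its volume is at most

$$\sum_i(6t_i)^d\le2^{-d}h^dn\le\tfrac12.$$

So the good points have volume at least $1/2$.

A good point has $r_1\ge h/12$, and (7) gives $r_1^2\le r_1r_2\le\Delta$. Hence

$$h/12\le r_1\le\sqrt\Delta.\tag{9}$$

This proves the lemma for $k=d+1$. Assume from now on that $k\le d$.

*Step 2: critical distances.* Define

$$M_2=8\Delta/h,\qquad M_{l+1}=M_l\,(288M_l/h)^{q_l}\quad(2\le l\le k).$$

By (9), these numbers are increasing and satisfy $2M_l\ge\sqrt\Delta$. By (3),

$$288M_{k+1}/h=(2304\Delta/h^2)^{1/\tau_k}.$$

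The lemma therefore follows if $M_{k+1}\ge1$.

Suppose instead that $M_{k+1}<1=r_{k+1}$. Each good point then has a *type*: the least $l\in\{1,\dots,k\}$ with $r_{l+1}>M_{l+1}$. We show that the points of type $l$ have outer volume at most $4^{-l}$. Since $\sum_l4^{-l}<1/2$, this contradicts Step 1.

*Step 3: the volume of each type.* A point of type 1 lies within $\Delta/M_2=h/8$ of $S$. Such points occupy volume at most

$$U_1:=(2/h)^d(\Delta/M_2)^d=4^{-d}.$$

Let $x$ have type $l\ge2$, so that $d\ge2$. Put $\omega(y)=\max\{\sqrt\Delta,|y-y_1|\}$. Using $|y_j-y_1|\le2r_j$, (7) and (9), we obtain for $2\le j\le l$

$$\omega(y_j)\le2M_j,\qquad \operatorname{dist}(x,L_{j-1})\le\frac{2\Delta}{\omega(y_j)},\qquad \operatorname{dist}(x,L_l)\le\frac\Delta{M_{l+1}}.\tag{10}$$

The point $y_1$ lies within $\sqrt\Delta$ of a good point. By (8), at most $(24t/h)^d$ points of $S$ lie within distance $t$ of $y_1$ whenever $t\ge\sqrt\Delta$. Splitting according to $\omega(y)\in(2^{-i}M,2^{1-i}M]$ gives

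$$\sum_{y\in S:\ \omega(y)\le2M}\frac1{\omega(y)}\le\frac{(48M/h)^d}M\sum_{i\ge0}2^{i(1-d)}\le\frac{2(48M/h)^d}M.\tag{11}$$

For a fixed tuple, Lemma 4.1 with $\operatorname{vol}(B)=2^d$ bounds the volume of the points $x$ that satisfy (10). Sum this bound over $y_2,\dots,y_l$ using (11), and then over the at most $h^{-d}$ eligible points $y_1$. Since $4d\le3^d$, the points of type $l$ have outer volume at most

$$U_l:=\Big(\frac2h\Big)^d\ \prod_{j=2}^l\left[\Big(\frac{144M_j}h\Big)^d\frac\Delta{M_j}\right]\Big(\frac\Delta{M_{l+1}}\Big)^{d-l+1}.$$

By the definition of $M_{l+1}$,

$$\frac{U_l}{U_{l-1}}=\Big(\frac{144M_l}h\Big)^d\Big(\frac{M_l}{M_{l+1}}\Big)^{d-l+1}=2^{-d}\le\frac14.$$

Thus $U_l\le4^{-l}$, as required. □

We can now determine the optimal interpolation error.

**Theorem 4.3.** *Let $d,n\ge1$, $1\le k\le d+1$ and $p=2-\tau_k$. Consider rules with at most $n$ basis points.*

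*(i) Some $k$-read interpolative averager has $\operatorname{err}(J)\le10^4\,n^{-p/d}$.*

*(ii) Every $k$-read rule has $\operatorname{err}(J)\ge n^{-p/d}/(10^5k)$.*

*(iii) Every $k$-read non-expansion has $\operatorname{err}_2(J,\nu)\ge n^{-p/d}/(10^5k)$ for every $\nu$.*

*Proof.* Parts (ii) and (iii) follow from Proposition 3.3 and Lemma 4.2, since $32\cdot2304<10^5$.

For (i), let $h=8n^{-1/d}$. If $h\ge1$, a single basis point gives error at most $1\le64n^{-p/d}$. So assume $h<1$. If $k=d+1$, barycentric interpolation on a triangulated regular grid of spacing at most $h$ gives error at most $h^2/2$.

Let $k\le d$. Put $\delta=96h^p$ and $\rho_1=h$, and define recursively

$$D_l=\frac\delta{l^4\rho_{l-1}},\qquad\kappa_l=\frac{D_l}h\qquad(2\le l\le k+1),$$

$$\sigma_l=D_l\kappa_l^{-q_l},\qquad\rho_l=\rho_{l-1}\kappa_l^{-q_l}\qquad(2\le l\le k).$$

Then $\kappa_2/6=h^{-\tau_k}$. Since $(l/(l+1))^4>1/6$ and $1+q_l\ge2$,

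$$\frac{\kappa_{l+1}}6=\frac16\Big(\frac l{l+1}\Big)^4\kappa_l^{1+q_l}\ge\Big(\frac{\kappa_l}6\Big)^{1+q_l}.$$

It follows that every $\kappa_l\ge6$, so $\sigma_l\le D_l$. By (3) it also follows that $\kappa_{k+1}\ge6/h$, that is, $D_{k+1}\ge6$.

Let $m$ be the least positive integer with $(m+1)D_{m+1}>1/2$. Then $m\le k$, and Proposition 3.1 applies to the first $m$ levels. We have

$$\rho_m=\frac\delta{(m+1)^4D_{m+1}}\le\frac\delta4.$$

Hence (4) gives

$$\operatorname{err}(J)\le\frac\delta4+\frac\delta{192}+\frac\delta2\sum_{l\ge2}l^{-2}<\delta\le6144\,n^{-p/d}.$$

It remains to count the basis points. All spacings are at most one, and $D_l^{l-1}\sigma_l^{d-l+1}=h^d$ for $l\ge2$. So each grid has at most $(2/h)^d$ points. There are at most $2^d$ sets $I$ and $2^d$ reflections. Therefore $|S|\le(8/h)^d=n$. □

Parts (i) and (ii) show that requiring an interpolative non-expansion costs nothing in the exponent. Part (iii) shows that, under this requirement, neither higher smoothness nor local averaging improves the exponent.

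We turn to Q-learning, under the following assumptions.

**Assumption B1 (design).** $F_\theta(x,a)=J_{\theta(\cdot,a)}(x)$, where $J$ is a $k$-read non-expansion with at most $n$ basis points. The smoothers $s_i\ge0$ are bounded and measurable, and have positive Lebesgue integrals. The design is chosen before the MDP.

**Assumption B2 (instance).** The MDP has state space $\mathcal X$, finitely many actions, discount factor $\gamma\in(0,1)$ and continuous mean rewards. Its optimal action values satisfy $Q^*(\cdot,a)\in\mathcal W$. The exploration policy $\pi$ is stationary and positive. The resulting state chain is aperiodic and positive Harris, and its invariant law $\mu$ charges every set of positive volume.

Let $T$ be the Bellman optimality operator, and let $\nu_i$ be the probability measure proportional to $s_i\,d\mu$. The equations

$$\theta^*(i,a)=\int(TF_{\theta^*})(x,a)\,\nu_i(dx)\tag{12}$$

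have a unique solution, because their right-hand side is a $\gamma$-contraction. Put $\hat Q=F_{\theta^*}$.

Theorem 4.2 of Szepesvári and Smart (2004) identifies $\theta^*$ as the almost sure limit of the algorithm when $J$ is interpolative, the rewards have bounded conditional variance and the learning rates are reciprocal visit counts. Our $s_i$ stands for their truncated smoother. We use only equation (12).

If $\pi$ depends on the state, updating only the executed action, as in (1), adds a factor $\pi(a|x)$ to $\nu_i$. The proof below covers this version too: the upper bound uses only the support of $\nu_i$, and the policies in the lower bound ignore the state.

**Theorem 4.4.** *Let $1\le k\le d+1$ and $p=2-\tau_k$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) Some design satisfying B1, with $J$ an interpolative averager, has*

$$\|\hat Q-Q^*\|\le\frac{C\,n^{-p/d}}{1-\gamma}$$

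*on every instance satisfying B2.*

*(ii) Every design satisfying B1 has*

$$\sup\|\hat Q-Q^*\|\ge c\min\Big\{1,\frac{n^{-p/d}}{k(1-\gamma)}\Big\},$$

*where the supremum is over the instances satisfying B2 that have two actions and in which each $Q^*(\cdot,a)$ is a polynomial of degree at most two.*

*Proof.* (i) Take $J$ from Theorem 4.3(i), and let $s_i$ be the indicator of the ball of radius $n^{-p/d}$ about $x_i$. Since $Q^*=TQ^*$ is 1-Lipschitz, (12) gives

$$|\theta^*(i,a)-Q^*(x_i,a)|\le\gamma\|\hat Q-Q^*\|+n^{-p/d}.$$

As $J$ is a non-expansion,

$$\|\hat Q-Q^*\|\le\gamma\|\hat Q-Q^*\|+n^{-p/d}+\operatorname{err}(J),$$

which proves (i).

(ii) Call the supremum $E$. We may assume $E\le1/8$. Fix a point $x^*\in\mathcal X$, a polynomial $f\in\mathcal W$ of degree at most two, and $\eta\in(0,1)$.

From every state, action 0 leads to a uniformly distributed state and action 1 leads to $x^*$. The exploration policy takes action 1 with probability $\eta$. After the first step the states are independent, with law

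$$\mu=(1-\eta)\,\mathrm{Leb}+\eta\,\delta_{x^*}.$$

For $v\in[-1/4,1/4]$ prescribe

$$Q^*(x,1)=f(x)/4+v,\qquad Q^*(x,0)=-1.$$

These are the optimal action values for the mean rewards $Q^*(x,a)-\gamma\int Q^*(y,1)\,P(dy|x,a)$. Assumption B2 holds.

Let $\xi(v)=\hat Q(x^*,1)-Q^*(x^*,1)$. The gap between the two actions is at least $1/2>2E$, so action 1 also maximizes $\hat Q(x^*,\cdot)$. Equation (12) becomes

$$\theta^*(i,1)=\tfrac14\int f\,d\nu_i+v+\gamma\xi(v).$$

The solution of (12) depends continuously on the rewards, so $\xi$ is continuous. Also $|\xi|\le1/8$. Hence $v+\gamma\xi(v)=0$ for some $v\in[-1/4,1/4]$. For this $v$,

$$\big|J_{\nu f/4}(x^*)-f(x^*)/4\big|=|\xi(v)+v|=(1-\gamma)|\xi(v)|\le(1-\gamma)E.$$

Let $\eta\to0$. Then $\nu_i$ converges in total variation to the probability measure $\nu_i^0$ proportional to $s_i(x)\,dx$, which depends on neither $x^*$ nor $f$. The inequality passes to the limit because $J$ is a non-expansion.

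The map $J'_\theta=4J_{\theta/4}$ is therefore a $k$-read non-expansion with

$$\operatorname{err}_2(J',\nu^0)\le4(1-\gamma)E.$$

Theorem 4.3(iii) completes the proof. □

## 5. Extensions

### 5.1. Look-ups Needed for Second Order

Since the constants in Theorem 4.3 do not depend on $d$, the dimension may grow with the table. In this subsection logarithms are to base two.

**Proposition 5.1.** *Fix $C\ge2\cdot10^4$ and let $N=n^{1/d}\ge4$. The least $k$ for which some $k$-read rule with at most $n$ basis points has $\operatorname{err}(J)\le CN^{-2}$ is*

$$\Theta\big(\min\{d,\log\log N\}\big),$$

*with constants that depend only on $C$. The same holds for interpolative averagers.*

*Proof.* Each factor in $\tau_k$ is at most $1/2$. Hence $N^{\tau_k}\le2$ for $k=\min\{d+1,\,1+\lceil\log\log N\rceil\}$, and Theorem 4.3(i) gives the upper bound.

For the lower bound it suffices to consider $k\le d$. The factors in $\tau_d$ are decreasing, and $\tau_d=\binom{2d-1}{d-1}^{-1}\ge4^{1-d}$. Hence $\tau_k\ge4^{1-k}$. Theorem 4.3(ii) requires $N^{\tau_k}\le10^5Ck$, so

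$$\log N\le4^{k-1}\log(10^5Ck)\le8^k\log(10^5C).$$

Taking logarithms and using $k\ge1$ proves the claim. □

### 5.2. Regular Grids

The construction also runs on an ordinary grid, but with a smaller exponent.

**Proposition 5.2.** *Fix $2\le k\le d$ and let $1/h$ tend to infinity through the integers. The least error of a $k$-read averager on $h\mathbb Z^d\cap\mathcal X$ is $\Theta(h^{2-2^{1-k}})$.*

*Proof.* For the upper bound, apply Proposition 3.1 with

$$m=k,\qquad\kappa=\lceil h^{-2^{1-k}}\rceil,\qquad\sigma_l=h,\qquad D_l=h\kappa^{2^{l-2}}.$$

This is allowed for small $h$, since $D_k=O(\sqrt h)$, and $S$ is then the regular grid. We have $\rho_{l-1}D_l=h^2\kappa$ and $\rho_k\le h^2\kappa$. So (4) is $O(h^2\kappa)$.

For the lower bound, put $\delta=\max\{\operatorname{err}(J),h^2\}$ and define the decreasing sequence

$$\lambda_1=\frac h{4k},\qquad\lambda_{j+1}=\frac{h\lambda_j^2}{48k\delta}.$$

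Suppose that $\lambda_k\ge2\delta$, and consider the weights at $x=(\lambda_1,\dots,\lambda_k,0,\dots,0)$. Testing the rule on $y(j)$ and $y(j)^2/2$ gives, for $j\le k$,

$$\lambda_j/2\le\sum_iw_ix_i(j)\le2\lambda_j,\qquad\sum_iw_ix_i(j)^2\le3\delta.$$

The total weight of the points with $x_i(j)>0$ is at most $2\lambda_j/h$, since each has $x_i(j)\ge h$. By the Cauchy–Schwarz inequality it is at least $\lambda_j^2/(12\delta)$. So some single weight lies in $[4\lambda_{j+1}/h,\,2\lambda_j/h]$.

These $k$ intervals are disjoint and lie in $(0,1/k)$, while the largest weight is at least $1/k$. This requires $k+1$ nonzero weights, a contradiction. Thus $\lambda_k<2\delta$.

The quantity $h\lambda_j/(48k\delta)$ is squared at each step, so

$$\Big(\frac{h^2}{192k^2\delta}\Big)^{2^{k-1}}=\frac{h\lambda_k}{48k\delta}<h.$$

Hence $\delta>h^{2-2^{1-k}}/(192k^2)$. For small $h$ this exceeds $h^2$, so $\delta=\operatorname{err}(J)$. □

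Since $\tau_k<2^{1-k}$ for $k\ge2$, averagers on regular grids are polynomially suboptimal for every $2\le k\le d$. They attain the optimal order at both $k=1$ and $k=d+1$.

### 5.3. Continuity

Our interpolants are discontinuous in the state, which the convergence theorem for (1) permits. A standard topological argument shows that averagers cannot avoid this.

**Proposition 5.3.** *If $k\le d$, every $k$-read averager with continuous weights has $\operatorname{err}(J)\ge1/2$.*

*Proof.* Let $\delta=\operatorname{err}(J)$ and $\varphi(x)=\sum_iw_i(x)x_i$. The coordinate functions belong to $\mathcal W$, so $|\varphi(x)-x|\le\delta$.

Suppose $\delta<1/2$. For each $z\in[\delta,1-\delta]^d$, the continuous map $x\mapsto z+x-\varphi(x)$ sends $\mathcal X$ into itself. By Brouwer's theorem, $z$ lies in the image of $\varphi$. But this image is contained in finitely many hyperplanes, a contradiction. □

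## 6. Related Work

Non-expansive approximation in dynamic programming goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996), and the contraction estimate in Theorem 4.4(i) is their standard argument. Szepesvári and Smart (2004) carried the approach over to on-line Q-learning. Wang (2026) develops it for infinite-dimensional linear approximation. These works take the approximator as given, whereas we optimize over it.

The closest results concern the endpoints of our range. Weiser and Zarantonello (1988) compared table interpolation from $d+1$ and from $2^d$ values, and Davies (1997) used this saving in reinforcement learning. Pagès and Wilbertz (2018) established the sharp rate for optimally placed barycentric nodes. The order $n^{-2/d}$ with unrestricted look-ups is classical in optimal recovery, a subject surveyed by Krieg and Ullrich (2026). Goujon et al. (2020) study shortest-support spline bases in one dimension. We know of no earlier determination of the optimal order for $2\le k\le d$.

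Several ingredients of the proofs have well-known sources. Following an adaptive rule on the zero input is Bakhvalov's (1971) argument. Using quadratic test functions to prove saturation follows Korovkin (1957). Step 1 of Lemma 4.2 is the Hardy–Littlewood maximal inequality. Successive quantization of a residual appears in Juang and Gray (1982), and unions of anisotropic grids in Smolyak (1963). The new elements are the positive multiscale weights (5), the necessary condition (7), and the count in Lemma 4.2 that matches the two.

Soft state aggregation (Singh et al., 1995) reads one randomly chosen cluster per evaluation. Such random access is outside our model. For its mean, which is an averager, $k$ is the number of clusters that have positive probability.

## 7. An Example

We report no simulations, but the planar case with two look-ups can be followed by hand. Up to constants, the basis set is a square grid of spacing $h$ together with horizontal and vertical lines $h^{2/3}$ apart, sampled at spacing $h^{4/3}$. The second point has weight $O(h^{1/3})$. The first-order error is then $O(h^{1/3}\cdot h^{4/3})$, and the second-order error is $O(h^{1/3}\cdot(h^{2/3})^2)$. Both are $O(h^{5/3})$.

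For a numerical instance, measure lengths in units of $1/256$ and take $h=4$, $D_2=16$ and $\sigma_2=1$. At $x=(67,65.3)$, Proposition 3.1 selects

$$y_1=(64,64),\qquad y_2=(96,77),\qquad (w_1,w_2)=(29/32,\,3/32).$$

The weighted mean is $(67,65.21875)$. The second look-up has reduced the distance to $x$ from 3 units to about $0.08$.

## 8. Conclusions

For twice differentiable value functions on the cube and basis points fixed in advance, we have determined the exponent that relates table size, look-ups and accuracy. The first-order bound for interpolation-based Q-learning can be raised to order $2-\tau_k$ with $k$ look-ups per action, within the hypotheses of the original convergence theorem. No non-expansive design with the same resources has a larger exponent, even when $Q^*$ is quadratic.

The results concern the limit of learning and the number of table accesses. They do not address the speed of convergence, which narrow smoothers reduce, and they claim no saving in arithmetic over barycentric interpolation. We have not optimized the constants, and we leave open whether the factor $k$ between the two bounds can be removed.
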